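# The round complexity of budget-feasible clock auctions for submodular valuations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design, Budget-feasible, Clock auctions, Round complexity

**Abstract.** Han, Zhang and Cui showed that a buyer with a submodular valuation and a hard budget can obtain a constant approximation by making one price offer to each of $n$ sellers. Each of their offers depends on all earlier answers, so the auction takes $n$ rounds. We determine how many rounds of simultaneous offers are needed. For every $r$, the best approximation ratio of a randomized $r$-round clock auction is $\Theta(\log^{(r)}n/\log^{(r+1)}n)$, where $\log^{(r)}$ is the $r$-times iterated logarithm. The upper bound uses one offer per seller and $O(n)$ value queries. The lower bound holds for weighted coverage functions, with unlimited offers and computation. Hence a constant ratio takes $\log^*n\pm O(1)$ rounds. The best ratios known for sequential clock auctions, 3.796 for monotone and 9.735 for non-monotone valuations, are attained up to any fixed $\epsilon>0$ in $\log^*n+O(1)$ rounds. We also settle the deterministic case. There the best ratio is $\Theta(n^{1/(r+1)})$ in general and $\Theta(\sqrt{n/r})$ with one offer per seller.

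## 1. Introduction

Consider a crowdsourcing platform that hires workers from a fixed budget [25], or an advertiser who pays users of a social network to promote a product [24]. The buyer's value has diminishing returns, and only the sellers know their costs. Singer [23] formalized such problems as the design of *budget-feasible mechanisms* (BFMs) for submodular valuations.

In these applications the slow step is waiting for people to answer. A platform can send a million offers at once and collect the replies the next day. It cannot wait for each reply before computing the next offer. Sealed bids avoid the delay, but they require sellers to disclose their costs and trust the buyer. *Clock auctions* [21] only ask sellers to accept or reject prices, and they are obviously strategyproof [20]. Their duration is governed by their number of rounds.

Balkanski et al. [6] asked how simple a BFM with a constant approximation ratio can be. Han, Zhang and Cui [17] answered for the individual seller, who needs to see only one price. This paper answers the question for the auction as a whole, by finding the optimal trade-off between rounds and approximation.

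### 1.1. Related work

**BFMs for submodular valuations:** Singer's constant ratio for monotone valuations was improved by Chen et al. [13] and by Jalaly and Tardos [18], all using sealed bids. Balkanski et al. [6] gave a deterministic clock auction with ratio 4.75. The TripleEagle auctions of [17] make one offer per seller and use $O(n)$ value queries. Their ratios are 4.08 (randomized), 4.45 (deterministic) and 11.67 (randomized, non-monotone). Han and Lu [16] replaced the TripleEagle price by a logarithmic one and obtained 3.796 for monotone and 9.735 for non-monotone valuations. These are the best ratios we know of for clock auctions. Sequential posted prices under random arrivals are studied in [5,11,12].

**Auctions with limited interaction:** Dobzinski et al. [14], Alon et al. [2] and Assadi [4] study how many rounds of communication are needed for welfare maximization. Blumrosen et al. [9] study auctions with very short messages, and Feldman et al. [15] compare single-price and multi-round ascending clock auctions. None of these models has a budget on payments. The adaptive complexity of Balkanski and Singer [7] counts rounds of value queries. Our problem is different, because the valuation is public and the costs are hidden. Iterated-logarithm round trade-offs are known for sparse set disjointness [22] and for finding the most biased coins [1].

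### 1.2. Limitations of earlier auctions and our contributions

The auctions of [6,16,17] price a seller by its marginal value to the sellers who accepted before it. They therefore take $\Omega(n)$ rounds in the worst case. The sampling mechanisms of [3,8] can be implemented as clock auctions, but they must first run a clock down to learn the costs in the sample. To our knowledge, no constant-ratio clock auction with $o(\log n)$ rounds was known, and no nontrivial bound was known on the rounds needed with one offer per seller.

Our results are summarized in Table 1. All constants hidden in its middle column are independent of $n$ and $r$.

**Table 1.** Optimal clock auctions for submodular valuations, monotone or not. The last column refers to any fixed, sufficiently large ratio.

| Class of auctions | Best ratio with $r\le n$ rounds | Rounds for a constant ratio |
|---|---|---|
| Deterministic, one offer per seller | $\Theta(\sqrt{n/r})$ | $\Theta(n)$ |
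| Deterministic, unlimited offers | $\Theta(n^{1/(r+1)})$ | $\Theta(\log n)$ |
| Randomized, one offer or unlimited | $\Theta(\log^{(r)}n/\log^{(r+1)}n)$ | $\log^*n\pm O(1)$ |

In more detail:

- The randomized upper bound is attained with one offer per seller and $O(n)$ value queries (Theorems 1 and 6).
- With the same resources, $\log^*n+O(\epsilon^{-7})$ rounds give ratio $3.796+\epsilon$ for monotone valuations and $9.735+\epsilon$ in general (Theorems 2 and 7). We have not optimized the dependence on $\epsilon$.
- The randomized lower bound is information-theoretic. It holds for weighted coverage functions, even if a seller who rejects a price may be approached again (Theorem 3).
- The deterministic lower bounds hold for $f(S)=|S|$ (Theorems 4 and 5). In particular, the linear number of rounds of the deterministic TripleEagle auction is unavoidable.

Our auctions maintain the price that a sequential auction would offer each seller, and use it only as a reference. We track the *excess supply*: the total reference price, in units of the budget, of the sellers who would accept a discount on it. One round of random discounts to a small sample reduces the excess supply from $K$ to $\mathrm{polylog}\,K$. Once it is constant, reference prices move slowly enough to be offered in large batches. The lower bound reverses this step. It hides a hard market at one of many price scales, which increases its size exponentially and wastes one round of any auction.

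The reference price, its constants and the final selection of winners are due to Han and Lu [16], building on [17]. The idea that a greedy pass over a sample leaves little marginal value outside it comes from the sample-and-prune method of Kumar et al. [19]. In our setting the sample reveals only one bit per seller. Round elimination is a standard proof pattern, used for auctions in [2,4], but the construction that implements it here is new.

Section 2 gives definitions. Sections 3 and 4 treat randomized and deterministic auctions for monotone valuations, and Section 5 removes monotonicity. Several proofs are in the appendices.

## 2. Preliminaries

There is a set $\mathcal N$ of $n\ge2$ sellers with private costs $c(u)\in[0,B]$, where $B$ is the budget. The valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is public and submodular, with $f(\emptyset)=0$. We write $f(u\mid X)=f(X\cup\{u\})-f(X)$. For a function $w$ on individual sellers, $w(X)$ means $\sum_{u\in X}w(u)$. Let $O$ maximize $f$ subject to $c(O)\le B$, let $\mathrm{OPT}=f(O)$, and let $v^*$ be a seller of largest individual value.

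In an *$r$-round clock auction*, every seller starts active at the opening price $B$. In each round the buyer simultaneously makes offers to some active sellers, never above their current prices. The offers may depend on $f$, on random coins and on answers from earlier rounds. A seller accepts if the price is at least its cost, and otherwise exits.

After at most $r$ rounds, the buyer selects a set $S$ of active sellers whose current prices satisfy $p(S)\le B$, and pays those prices. The auction has ratio $\rho$ if $\mathrm{OPT}\le\rho\,\mathbb E f(S)$ on every instance. It is a *one-offer* auction if no seller receives more than one offer.

For every outcome of the coins, such an auction is individually rational and obviously strategyproof [21], so we only analyze approximation. The assumption $c(u)\le B$ follows [6,17]. It can be removed by one extra round that offers $B$ to everyone.

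We put $\log x=\max\{1,\log_2x\}$ and $\log^{(0)}x=x$. Then $\log^*n$ is the least $q$ with $\log^{(q)}n=1$.

We need one sampling fact. Suppose a random set $O'\subseteq O$ contains $v^*$ whenever $O$ does, and contains each other member of $O$ with the same probability $\sigma$. Then
$$\mathbb E f(O')\ge\sigma\cdot\mathrm{OPT}.\tag{1}$$
To see this, order $O$ with $v^*$ first if present, and give each member its marginal value with respect to its predecessors. By submodularity, $f(O')$ is at least the sum of these values over $O'$.

**Candidate lists.** In all upper bounds we scale so that $B=1$ and $f(\{v^*\})=1$. Our auctions maintain an ordered list $A$, initially empty, of value $F=f(A)$. The *gain* and the *reference price* of a seller are
$$g(u)=\max\{0,f(u\mid A)\}\in[0,1],\qquad \pi(u)=\frac1\beta\ln\Big(1+\frac{\beta g(u)}{\beta F+\alpha}\Big).$$
A seller may be appended to $A$ only if $g(u)>0$ and it has accepted a price $p(u)\le\pi(u)$. Its price is then frozen. As $A$ grows, $g(u)$ and $\pi(u)$ never increase. Both are zero on $A$.

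We take the following constants from [16]. The second row is needed only for Theorem 7, but Lemmas 1–5 hold for both rows.

| $\lambda$ | $C$ | $\alpha$ | $\beta$ | $\mu=C-\lambda$ | $\kappa=\mu-\beta$ | $R=\alpha+\beta/2$ |
|---|---|---|---|---|---|---|
| 1 | 3.796 | 2.045 | 0.505 | 2.796 | 2.291 | 2.2975 |
| 11/4 | 6.195 | 2.132 | 0.885 | 3.445 | 2.560 | 2.5745 |

Define $\Phi(F)=\beta F+\kappa$ for $F<1$, and $\Phi(F)=\min\{\mu F,\beta F+R\}$ for $F\ge1$. Let $S(A)$ be the longest suffix of $A$ with total price at most 1. The next lemma collects the facts we need from [16]. Appendix A proves it for completeness.

**Lemma 1.** *Let $s$ be the sum of the gains that the members of $S(A)$ had when they were appended.*

*(a) Every seller satisfies $g(u)/\Phi(F)\le\pi(u)\le g(u)/(\beta F+\alpha)$.*

*(b) If $F\ge1$, then $\lambda F+\Phi(F)\le Cs$.*

*(c) If $F<1$, then $p(A)<1/2$ and $\lambda F+\Phi(F)\le C$.*

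Submodularity gives $f(S(A))\ge s$. Hence $V=\max\{f(S(A)),1\}$ satisfies
$$F+\Phi(F)\le CV\le C\cdot\mathrm{OPT}.\tag{2}$$
To *settle* means to return the better of $S(A)$ and $\{v^*\}$, the latter at its opening price. This yields value $V$, provided $v^*$ has received no offer. Finally, if $f$ is monotone, then
$$f(X)\le F+g(X)\quad\text{for every }X\subseteq\mathcal N.\tag{3}$$

## 3. Randomized BFMs for monotone submodular valuations

Both of our randomized auctions are built from the one-round procedure in Algorithm 1. It uses a discount factor $\gamma>1$, which is fixed throughout an auction. A seller is drawn at most once, so it receives at most one offer.

> **Algorithm 1: BatchPricing$(\delta,L)$**
>
> 1. Draw each seller of $\mathcal N\setminus\{v^*\}$ that was not drawn earlier, independently with probability $\delta$.
> 2. For each drawn $u$, choose $j(u)\in\{1,\dots,L\}$ uniformly and independently. Simultaneously offer the prices $p(u)=\gamma^{-j(u)}\pi(u)$.
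> 3. After the answers arrive, scan the sellers in a fixed order. If $u$ accepted in this round, and its *current* gain and reference price satisfy $g(u)>0$ and $p(u)\le\pi(u)$, then append $u$ to $A$ with probability $1/\lambda$ and *discard* it otherwise.

For monotone valuations $\lambda=1$, so nobody is discarded. Step 3 involves no communication with the sellers.

Given an integer $k\ge16$, put $a_0=k$ and $a_{i+1}=2^{a_i}$. The procedure **WarmUp$(q,k)$** runs BatchPricing$(1/a,a^2)$ for $a=a_{q-1},\dots,a_0$, in this order. It takes $q$ rounds. Algorithm 2 follows it with a single round. Algorithm 3 follows it with a constant number of rounds at nearly the reference price.

> **Algorithm 2: ShotgunRan$(r)$**
>
> 1. Let $k=\max\{16,\lceil\log^{(r-1)}n\rceil\}$, and let $\gamma\ge2$ be the least integer with $\gamma^\gamma\ge k^4$.
> 2. Run WarmUp$(r-1,k)$ and then BatchPricing$(1,\gamma)$.
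> 3. Settle.

> **Algorithm 3: ShotgunSharp$(k)$**
>
> 1. Let $\gamma=1+4/k$. Run WarmUp$(\log^*n,k)$.
> 2. Run BatchPricing$(k^{-6},1)$ a total of $k^7$ times.
> 3. If $F\ge1$, offer $\pi(v^*)$ to $v^*$. If it accepts and $g(v^*)>0$, append it with probability $1/\lambda$ and discard it otherwise. Return $S(A)$.
> 4. If $F<1$, return $\{v^*\}$ at price 1 with probability $\kappa/C$.
> 5. If nothing has been returned, offer $1-p(A)$ to $v^*$. If it accepts and $g(v^*)>0$, add it to $A$ with probability $1/\lambda$ and discard it otherwise. Return $A$.

Steps 3–5 of Algorithm 3 are the treatment of $v^*$ from [16,17], and they take one round. Step 5 is the only place where a seller can join $A$ above its reference price, and we never apply Lemma 1 after it.

Both auctions are budget-feasible by construction. They use $O(n)$ value queries: $n$ to find $v^*$, and two for each drawn seller, one for its offer and one during the scan.

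### 3.1. Performance analysis

Let $\mathcal N_t$ be the set of sellers other than $v^*$ that were not drawn before round $t$, with $\mathcal N_0=\mathcal N\setminus\{v^*\}$. Using the reference prices at the end of round $t$, define
$$G_t=\{u\in\mathcal N_t:\ c(u)\le\pi(u)/\gamma\},\qquad K_t=\pi(G_t).$$
The number $K_t$ is the excess supply. We have $K_0\le n$ and $G_0\supseteq G_1\supseteq\cdots$.

Fix a round $t$ and a seller $u\in\mathcal N_t$, drawn or not. Let $\pi^-(u)\ge\pi^0(u)\ge\pi^+(u)$ be its reference prices at the start of the round, when the scan reaches its position, and at the end of the round. Call $u$

- *expensive* if $c(u)>\pi^0(u)/\gamma$;
- *stale* if it is not expensive and $\pi^0(u)<\gamma^{-L}\pi^-(u)$;
- *reachable* otherwise.

The offer to $u$ depends only on its own coins and on the state at the start of the round. In the analysis we may therefore reveal the coins of $u$ when the scan reaches it. The class of $u$ and the value $\pi^0(u)$ are determined before these coins are revealed.

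**Lemma 2.** *If round $t$ is BatchPricing$(\delta,L)$, then*
$$\mathbb E K_t\le\frac{5\lambda L}{\delta}+\gamma^{-L}\,\mathbb E K_{t-1}.$$

**Proof.** No expensive seller is in $G_t$. Every stale seller is in $G_{t-1}$, so the stale sellers contribute at most $\gamma^{-L}K_{t-1}$ to $K_t$.

Let $u$ be reachable with $\pi^0(u)>0$. Let $j\ge1$ be the least integer with $\gamma^{-j}\pi^-(u)\le\pi^0(u)$. Then $j\le L$, and
$$\gamma^{-j}\pi^-(u)\ge\pi^0(u)/\gamma\ge c(u).$$
The first inequality follows from minimality if $j>1$, and from $\pi^-(u)\ge\pi^0(u)$ if $j=1$. So if $u$ is drawn with exponent $j$, it accepts and passes the test in Step 3. Given the past, $u$ is appended with probability at least $\tau=\delta/(\lambda L)$.

Let $x_u\in[0,1]$ be the gain of $u$ when the scan reaches it if $u$ is reachable, and let $x_u=0$ otherwise. Let $\xi_u$ indicate that $u$ is appended. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
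$$\mathbb E[e^{-x_u\xi_u}\mid\text{past}]\le1-\tau x_u/2\le e^{-\tau x_u/2}.$$
Put $X=\sum_ux_u$, $Y=\sum_ux_u\xi_u$ and $Z=\tau X/2-Y$. Applying the last inequality along the scan gives $\mathbb E e^Z\le1$.

At the end of the round $F\ge Y$. We use Lemma 1(a), together with $\beta\ge1/2$ and $\alpha\ge2$, to get
$$\sum_{u\text{ reachable}}\pi^+(u)\le\frac{X}{Y/2+2}=\frac2\tau\cdot\frac{Y+Z}{Y/2+2}\le\frac2\tau\Big(2+\frac{e^Z}2\Big).$$
The right side has expectation at most $5/\tau$. □

**Lemma 3.** *Suppose $k\ge16$, $\gamma^k\ge16$ and $\log^{(q)}n\le k$. After WarmUp$(q,k)$ we have $\mathbb EK_q\le k^4$, and each seller has been drawn with probability at most $2/k$.*

**Proof.** We show by induction that $\mathbb EK_t\le a_{q-t}^4$. For $t=0$ this holds because $K_0\le n\le a_q$. Round $t$ uses $a=a_{q-t}\ge k$, so $\gamma^{a^2}\ge16^a=a_{q-t+1}^4$. Lemma 2 gives $\mathbb EK_t\le14a^3+1\le a^4$. The probability of being drawn is at most $\sum_i1/a_i\le2/k$. □

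**Theorem 1.** *For monotone submodular $f$ and every $r\ge1$, ShotgunRan$(r)$ is a one-offer $r$-round clock auction that uses $O(n)$ value queries and has ratio $O(\log^{(r)}n/\log^{(r+1)}n)$.*

**Proof.** Lemmas 2 and 3 give $\mathbb EK_r\le5\gamma+\gamma^{-\gamma}k^4\le6\gamma$. Let $O'=O\cap(\mathcal N_r\cup\{v^*\})$. By (1), $\mathbb Ef(O')\ge\frac78\mathrm{OPT}$.

At the end, each member of $O'\setminus\{v^*\}$ either lies in $G_r$ or has $\pi(u)<\gamma c(u)$. Hence $\pi(O'\setminus\{v^*\})\le\gamma+K_r$. By (3), Lemma 1(a) and (2),
$$f(O')\le F+1+\Phi(F)(\gamma+K_r)\le5(\gamma+K_r)V.$$
The event $K_r>24\gamma$ has probability at most $1/4$, and $f(O')\le\mathrm{OPT}$ always. Therefore
$$\tfrac78\mathrm{OPT}\le125\gamma\,\mathbb EV+\tfrac14\mathrm{OPT},$$
and the ratio is at most $200\gamma$. Since $\log k\le\log^{(r)}n+3$, we have $\gamma=O(\log^{(r)}n/\log^{(r+1)}n)$. □

We now turn to Algorithm 3. In a sequential auction that offers reference prices, every seller who rejects ends with $\pi(u)\le c(u)$. The next lemma recovers this property up to a small total error.

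**Lemma 4.** *Let $k\ge16$, and let $Q$ be the set of sellers drawn in Step 2 of ShotgunSharp$(k)$. Each seller other than $v^*$ is in $Q$ with the same probability, which is at least $1-3/k$. There is a random variable $W\ge0$ with $\mathbb EW\le1/k$ such that, after Step 2, every set $X\subseteq Q$ containing no discarded seller satisfies*
$$\pi(X)\le\gamma\,c(X)+W.$$

**Proof.** Put $q=\log^*n$. Since $(1+4/k)^k\ge16$, Lemma 3 applies. A seller is drawn during the warm-up with probability at most $2/k$. It is never drawn with probability at most $e^{-k}\le1/k$. This proves the first claim.

Classify each $u\in Q$ in the round in which it is drawn. Because $L=1$, a reachable seller is appended, is discarded, or has reference price zero. An expensive seller ends with $\pi(u)\le\gamma c(u)$. So the inequality holds if $W$ is the sum of $\pi^0(u)$ over the sellers that are stale when drawn.

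A seller that is stale in some round of Step 2 belongs to $G_q$. In that round it satisfies
$$\pi^0(u)\le\frac{\pi^-(u)-\pi^0(u)}{\gamma-1}\le\frac k4\big(\pi^-(u)-\pi^+(u)\big).$$
Whether $u\in\mathcal N_t$ is drawn in round $t$ is independent of its class and of $\pi^0(u)$. The price drops of each seller telescope over the rounds, so
$$\mathbb EW=k^{-6}\,\mathbb E\sum_{t>q}\ \sum_{u\text{ stale in round }t}\pi^0(u)\le k^{-6}\cdot\frac k4\cdot\mathbb EK_q\le\frac1k.\qquad\square$$

With Lemma 4, the sequential accounting of [16,17] goes through with an $O(1/k)$ loss. Let $\tilde A$ be the final list in the execution that uses the same coins but skips Step 4. The following lemma is proved in Appendix B.

**Lemma 5.** *Let $O'=O\cap(Q\cup\{v^*\})$. The output $S$ of ShotgunSharp$(k)$ satisfies*
$$\mathbb Ef(O'\cup\tilde A)\le C\,\mathbb Ef(S)+\frac{5C}{k}\mathrm{OPT}.$$

**Theorem 2.** *For monotone submodular $f$ and every $\epsilon\in(0,1)$, there is a one-offer clock auction with ratio $3.796+\epsilon$ that uses $\log^*n+O(\epsilon^{-7})$ rounds and $O(n)$ value queries.*

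**Proof.** By monotonicity, Lemma 4 and (1), $\mathbb Ef(O'\cup\tilde A)\ge(1-3/k)\mathrm{OPT}$. Lemma 5 then gives $(1-22/k)\mathrm{OPT}\le3.796\,\mathbb Ef(S)$. Take $k=\lceil110/\epsilon\rceil$. The number of rounds is $\log^*n+k^7+1$. □

### 3.2. Lower bounds

We show that Theorem 1 is optimal for every number of rounds.

**Theorem 3.** *For all $n$ and $r\ge1$, there is a weighted coverage function on $n$ sellers for which every randomized $r$-round clock auction has ratio $\Omega(\log^{(r)}n/\log^{(r+1)}n)$.*

A shared budget does not split over independent parts of an instance. We therefore first replace it with a linear charge on payments. Fix an integer $k\ge16$.

A *market* $\mathcal M$ consists of a set $I$ of sellers, a weighted coverage function $h$ on $I$, and a finitely supported distribution over pairs $(c,P)$. Here $c$ is a cost vector and $P\subseteq I$ is a planted set. We require
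$$c(P)\le h(P)\ \text{ always},\qquad\mathbb E\,c(P)=1.\tag{4}$$
For an integer $s\ge k$, the market is *$s$-bounded* if $|I|\le s$, $h(I)\le s$ and all costs lie in $[1/s,s]$.

An *$r$-round strategy* names a price for every seller in each of $r$ rounds. After each round it learns which prices were at least the corresponding costs. Prices need not decrease, and nobody exits. Let $p(u)$ be the lowest price that $u$ accepted, or $\infty$ if there is none. The *profit* of the strategy is
$$\max_{S\subseteq I}\ \big(h(S)-p(S)/k\big)\ \ge0.$$
Let $U_r(\mathcal M)$ be the supremum of the expected profit over deterministic $r$-round strategies.

**Lemma 6.** *For every $s$-bounded market $\mathcal M$ and integer $L\ge1$, there is an $s^{13L}$-bounded market $\mathcal M'$ such that, for every $r\ge0$,*
$$U_{r+1}(\mathcal M')\le U_r(\mathcal M)+\frac1s+\frac{|I|\,h(I)}{L}.$$

**Proof.** *The valuation.* Let $b=s^6$ and $d=b^2$. Take a complete $d$-ary tree of depth $L$. The sellers of $\mathcal M'$ are the pairs $(x,i)$, where $x$ is a leaf and $i\in I$. For a set $S$ of sellers and a node $y$, let
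$$S_y=\{i\in I:\ (x,i)\in S\text{ for some leaf }x\text{ in the subtree of }y\}.$$
Define
$$h_t(S)=b^{-t}\sum_{y\text{ of depth }t}h(S_y),\qquad h'=h_1+\dots+h_L.$$
This is a weighted coverage function, with one scaled copy of the universe of $h$ for each non-root node. The function $h_t$ is at most $sb^t$ on every set, and at most $sb^{-t}$ on a single seller.

*The costs.* Choose a hidden level $T$ with $\Pr[T=t]=b^{-t}/L$ for $1\le t\le L$. With the remaining probability put $T=0$.

If $T=t\ge1$, do the following independently for each node $y$ of depth $t$. Draw $(c^y,P^y)$ from $\mathcal M$. Independently, for each $i\in I$, choose a uniform leaf $x(y,i)$ in the subtree of $y$. The seller $(x(y,i),i)$ is a *real* seller of $y$. It has cost $b^{-t}c^y(i)$, and it belongs to the new planted set $P'$ if $i\in P^y$. All other sellers are *decoys* and have cost $s^2b^{-t}$.

If $T=0$, every seller has cost $s^2$ and $P'=\emptyset$.

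Given $T=t\ge1$, the cost of $P'$ is at most $h_t(P')$ and has expectation $d^tb^{-t}=b^t$. Hence (4) holds for $\mathcal M'$. There are at most $s^{1+12L}$ sellers, $h'$ is at most $2sb^L$, and all costs lie in $[s^{-1-6L},s^2]$. So $\mathcal M'$ is $s^{13L}$-bounded.

*Only the hidden level matters.* Fix an $(r+1)$-round strategy. If $T=0$, each seller has value at most $2s/b$ and is charged at least $s^2/k\ge s$, so the profit is zero.

Suppose $T=t\ge1$, and let $S$ attain the profit. The levels $j<t$ contribute at most $2sb^{t-1}$ to $h'(S)$. Every accepted price is at least $b^{-t}/s$, so the levels $j>t$ contribute at most
$$2sb^{-t-1}|S|\le(2s^2/b)\,p(S).$$
Since the profit is nonnegative, $p(S)/k\le2sb^t+(2s^2/b)\,p(S)$. As $2s^2/b\le1/(2k)$, this gives $p(S)\le4s^2b^t$. The levels other than $t$ therefore contribute at most $(2s+8s^4)b^{t-1}\le b^t/s$.

The subtrees at depth $t$ have disjoint sets of sellers. Hence
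$$\text{profit}\le\frac{b^t}s+\sum_{y\text{ of depth }t}\Pi_y,\qquad\Pi_y=\max_S\big(b^{-t}h(S_y)-p(S)/k\big),\tag{5}$$
where the maximum ranges over sets of sellers in the subtree of $y$. We always have $\Pi_y\le b^{-t}h(I)$. A set containing a seller with $p(u)\ge s^2b^{-t}$ makes the expression in $\Pi_y$ nonpositive. So decoys, and all accepted prices of at least $s^2b^{-t}$, are irrelevant to $\Pi_y$.

*The first round is usually wasted.* The windows $J_t=[b^{-t}/s,\ s^2b^{-t})$ are pairwise disjoint. Let $\sigma_t$ be the fraction of sellers whose first-round price lies in $J_t$. The first-round prices are fixed in advance, so these are constants with $\sum_t\sigma_t\le1$.

Given $T=t$, call a node $y$ of depth $t$ *hit* if one of its real sellers has a first-round price in $J_t$. Each seller is real with probability $d^{t-L}$. So the expected number of hit nodes is at most $\sigma_t|I|d^t$.

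Fix $y$. Condition on $T=t$, on the positions of all real sellers, and on the costs at all other nodes of depth $t$. This determines whether $y$ is hit, and leaves $c^y$ distributed as in $\mathcal M$.

Suppose $y$ is not hit. Then each first-round price to a real seller of $y$ is either below $J_t$ and certainly rejected, or above $J_t$, certainly accepted and irrelevant. The costs of all other sellers are fixed, so their answers in every round can be simulated. Thus rounds $2,\dots,r+1$, restricted to the real sellers of $y$ and with prices multiplied by $b^t$, form an $r$-round strategy for $\mathcal M$ with profit $b^t\Pi_y$. The conditional expectation of $\Pi_y$ is then at most $b^{-t}U_r(\mathcal M)$.

Substituting the bounds for hit and unhit nodes into (5), we obtain
$$\mathbb E[\text{profit}\mid T=t]\le b^t\Big(\frac1s+U_r(\mathcal M)+\sigma_t|I|\,h(I)\Big).$$
Multiplying by $b^{-t}/L$ and summing over $t$ proves the lemma. □

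**Proof of Theorem 3.** We show that the ratio is at least $k/8$ whenever $k\ge16$ and $52k\log k\le\log^{(r)}n$. Taking the largest such $k$ proves the theorem. If there is no such $k$, the claimed bound is a constant and holds trivially.

*A hard market.* Let $\mathcal M_0$ have a single planted seller, of value and cost 1. It is $k$-bounded, and $U_0(\mathcal M_0)=0$. Lemma 6 with $L=k$ gives an $s_1$-bounded market $\mathcal M_1$, where $s_1=k^{13k}$ and $U_1(\mathcal M_1)\le2/k$.

For $j\ge1$, apply Lemma 6 to $\mathcal M_j$ with $L=s_j^3$. This gives $\mathcal M_{j+1}$ with
$$s_{j+1}=s_j^{13s_j^3},\qquad U_{j+1}(\mathcal M_{j+1})\le U_j(\mathcal M_j)+2/s_j.$$
Consequently $U_r(\mathcal M_r)\le2/k+4/s_1\le3/k$. Moreover, $\log(s_1^4)=52k\log k$ and $\log(s_{j+1}^4)=52s_j^3\log s_j\le s_j^4$. The assumption on $k$ therefore implies $s_r^4\le n$.

*Restoring the budget.* Write $s=s_r$. Take $s^2$ independent copies of $\mathcal M_r$, let $f$ be the sum of their valuations, and put $B=s^2$. Add worthless sellers of cost $B$ until there are $n$ sellers. All costs are at most $B$.

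Let $Z$ be the total cost of the planted sets. It is a sum of $s^2$ independent variables in $[0,s]$, each of mean 1. So $\mathbb EZ=B$ and $\mathbb E|Z-B|\le s^{3/2}$. Buy the planted sets in order for as long as the budget allows. This spends at least $\min\{Z,B-s\}$, and by (4) it obtains at least that much value. Hence
$$\mathbb E\,\mathrm{OPT}\ge B-s-s^{3/2}\ge B/2.$$

Now take a deterministic $r$-round clock auction. Let $S$ be its set of winners and $S_i$ the winners in copy $i$. Budget feasibility gives
$$f(S)\le B/k+\sum_i\big(f(S_i)-p(S_i)/k\big).$$
Once the costs in the other copies are fixed, the auction induces an $r$-round strategy on copy $i$, where a seller who gets no offer is named the price 0. If $S_i$ contains a seller paid the opening price $B$, the $i$-th term is at most $s-s^2/k\le0$. Otherwise it is at most the profit of the induced strategy. Thus
$$\mathbb Ef(S)\le B/k+3s^2/k=4B/k.$$
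By averaging over coins, the same bound holds for randomized auctions. So their ratio is at least $k/8$. □

A ratio of at most $\rho$ forces $\log^{(r)}n$ to be bounded in terms of $\rho$. Together with Theorem 2, this gives the following.

**Corollary 1.** *For every fixed $\rho>3.796$, the least number of rounds of a randomized clock auction with ratio $\rho$ for monotone submodular valuations is $\log^*n\pm O(1)$. This holds with or without the restriction to one offer per seller.*

## 4. Deterministic BFMs for monotone submodular valuations

A deterministic auction cannot experiment on a sample, because the sample may contain every useful seller. As a result it needs many more rounds, and repeated offers become valuable. We first allow them.

> **Algorithm 4: CommonClock$(r)$**
>
> 1. Let $\gamma=n^{1/(r+1)}$.
> 2. In round $t=1,\dots,r$, offer $\gamma^{-t}$ to all active sellers outside $A\cup\{v^*\}$. Scan those who accept, and append $u$ if currently $\gamma^{-t}\le\pi(u)$.
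> 3. Settle.

**Theorem 4.** *For monotone submodular valuations, the best ratio of a deterministic $r$-round clock auction is $\Theta(n^{1/(r+1)})$. CommonClock attains it, and the lower bound holds for $f(S)=|S|$.*

With one offer per seller, we use fixed batches. The discount balances the value lost to rejections against the value lost to outdated prices.

> **Algorithm 5: ShotgunDet$(r)$**
>
> 1. Let $\gamma=\sqrt{\lceil n/r\rceil}$. Split $\mathcal N\setminus\{v^*\}$ into $r$ batches of at most $\gamma^2$ sellers.
> 2. In round $t$, offer $p(u)=\pi(u)/\gamma$ to each seller in batch $t$. Scan those who accept, in nonincreasing order of their gains at the start of the round. Append $u$ if currently $g(u)>0$ and $p(u)\le\pi(u)$.
> 3. Settle.

**Theorem 5.** *For monotone submodular valuations and $1\le r\le n$, the best ratio of a deterministic one-offer $r$-round clock auction is $\Theta(\sqrt{n/r})$. ShotgunDet attains it with $O(n)$ value queries, and the lower bound holds for $f(S)=|S|$.*

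The proofs are in Appendices C and D.

## 5. BFMs for non-monotone submodular valuations

The lower bounds apply unchanged to the larger class of non-negative submodular valuations. For the upper bounds we use two disjoint candidate sets, as in [3,17].

**Theorem 6.** *Theorems 1, 4 and 5 hold for all non-negative submodular valuations, using the two-set versions of the auctions described below.*

**Proof.** Partition the list $A$ into $A_1$ and $A_2$, and put $F=f(A_1)+f(A_2)$. For $u\notin A$ let
$$g(u)=\max\{0,f(u\mid A_1),f(u\mid A_2)\},$$
and let $g(u)=0$ on $A$. An appended seller joins a part that attains the maximum. To settle, return the best of $S(A)\cap A_1$, $S(A)\cap A_2$ and $\{v^*\}$, and let $V$ be its value.

Gains still lie in $[0,1]$ and never increase, and appending $u$ still raises $F$ by $g(u)$. Lemmas 1–3 use nothing else about $f$. One of the two parts of $S(A)$ carries at least half of its recorded gains, so $F+\Phi(F)\le2CV$.

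For $u\in A_2$, the marginal $f(u\mid A_1)$ is at most the gain that $u$ had when appended. These gains sum to $f(A_2)$. Hence $f(X\cup A_1)\le F+g(X)$ for every $X$, and likewise for $A_2$. Since the parts are disjoint and $f\ge0$, submodularity gives
$$f(X)\le f(X\cup A_1)+f(X\cup A_2)\le2\big(F+g(X)\big).$$
Thus (2) and (3) each lose a factor of 2. The three upper-bound proofs use monotonicity only through (3), so their ratios grow by a factor of at most 4. □

To preserve the constant of [16], we use random discarding, as they do. We need Lemma 2.2 of Buchbinder et al. [10]: if $h$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $\theta$, then $\mathbb Eh(X)\ge(1-\theta)h(\emptyset)$. No independence is required.

**Theorem 7.** *For non-negative submodular $f$ and every $\epsilon\in(0,1)$, there is a one-offer clock auction with ratio $9.735+\epsilon$ that uses $\log^*n+O(\epsilon^{-7})$ rounds and $O(n)$ value queries.*

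**Proof.** Run ShotgunSharp$(k)$ with a single list and the second row of constants. The set $Q$, and hence the set $O'$ of Lemma 5, depends only on the drawing coins. Given $Q$, each seller joins $\tilde A$ with probability at most $1/\lambda=4/11$. Apply the cited lemma to $h(X)=f(O'\cup X)$, and then use (1) and Lemma 5:
$$\frac7{11}\Big(1-\frac3k\Big)\mathrm{OPT}\le\mathbb Ef(O'\cup\tilde A)\le C\,\mathbb Ef(S)+\frac{5C}k\mathrm{OPT}.$$
Since $11C/7=9.735$, a suitable $k=O(1/\epsilon)$ gives the claim. □

## 6. Conclusion

We have determined, up to constant factors, the trade-off between rounds and approximation for budget-feasible clock auctions with submodular valuations. With randomization, one offer per seller and $\log^*n+O(1)$ rounds achieve the best known sequential guarantees up to any fixed $\epsilon$. No constant-ratio clock auction can save more than a constant number of those rounds. Without randomization, $\Theta(\log n)$ rounds are needed, and $\Theta(n)$ if each seller is asked only once. The best achievable constant ratio, and the right dependence on $\epsilon$ in Theorem 2, remain open.

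## Appendix A. Proof of Lemma 1

The argument follows [16]. Both rows of constants satisfy $2\le\kappa\le R$ and
$$\mu\ln\Big(1+\frac\beta{\alpha+\beta}\Big)\ge\beta,\qquad\kappa e^\beta\ge C,\qquad\kappa\alpha\frac{e^\beta-1}\beta\ge C+R.\tag{A.1}$$
The three left sides exceed $0.5051$, $3.7961$ and $6.095$ in the first row. They exceed $0.886$, $6.202$ and $8.775$ in the second.

(a) The inequalities $2w/(2+w)\le\ln(1+w)\le w$, together with $g(u)\le1$, give
$$\frac{g(u)}{\beta F+R}\le\pi(u)\le\frac{g(u)}{\beta F+\alpha}.$$
Put $\Lambda(z)=\beta/\ln(1+\beta/z)$. The reference price is concave in the gain, so $g(u)\le\pi(u)\Lambda(\beta F+\alpha)$. By (A.1), $\Lambda(\alpha+\beta)\le\mu$.

The inequality $\ln(1+w)\le w/\sqrt{1+w}$ implies $\Lambda'\ge1$. So for $F<1$,
$$\Lambda(\beta F+\alpha)\le\mu-\beta(1-F)=\beta F+\kappa.$$
For $F\ge1$ we have $\beta F+\alpha\le F(\alpha+\beta)$ and $\ln(1+w/F)\ge\ln(1+w)/F$. Hence $\Lambda(\beta F+\alpha)\le\mu F$.

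(b) If $S(A)=A$, then $\lambda F+\Phi(F)\le(\lambda+\mu)F=Cs$.

Otherwise, extend $S(A)$ by the preceding seller. Let $x$ be the value of the list before that seller was appended, and let $y=F-x\le s+1$. The extended suffix has total price above 1. Its reference prices at insertion telescope, so
$$1<\frac1\beta\ln\frac{\beta(x+y)+\alpha}{\beta x+\alpha},\qquad\text{that is,}\qquad y>(\beta x+\alpha)\frac{e^\beta-1}\beta.$$
By (A.1), $\kappa y\ge(C-\kappa)x+C+R$. Since $C-\kappa=\lambda+\beta$,
$$\lambda F+\Phi(F)\le(C-\kappa)(x+y)+R\le C(y-1)\le Cs.$$

(c) By (a), $p(A)\le F/\alpha<1/2$. Also $\lambda F+\Phi(F)\le\lambda+\beta+\kappa=C$. □

## Appendix B. Proof of Lemma 5

Consider the execution that skips Step 4. Let $A$ and $F$ refer to the end of Step 2, and let $\tilde F=f(\tilde A)\ge F$. Let $H$ be the sum of the gains that discarded sellers had when they were discarded. Each append-or-discard coin adds a gain to $\tilde F$ with probability $1/\lambda$, and adds the same gain to $H$ otherwise. Hence
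$$\mathbb E[\tilde F+H]=\lambda\,\mathbb E\tilde F.\tag{B.1}$$

Let $X$ be the set of members of $O'$ that are not discarded. By submodularity,
$$f(O'\cup\tilde A)\le\tilde F+H+\Gamma,\qquad\text{where }\ \Gamma=\sum_{u\in X}\max\{0,f(u\mid\tilde A)\}.\tag{B.2}$$
Put $\eta=4/k+W$, so that $\mathbb E\eta\le5/k$. Put $\phi=\Phi(\tilde F)$ if $F\ge1$, and $\phi=\Phi(F)$ if $F<1$. By (2), $\phi\le C\cdot\mathrm{OPT}$. In each of the following cases we show that $\Gamma\le(1+\eta)\phi$, and we bound $\lambda\tilde F+\phi$.

1. **$F\ge1$.** If $v^*\in X$, it has either rejected its reference price or ended with gain zero. Either way it ends with $\pi(v^*)\le c(v^*)$. By Lemma 4, the final reference prices satisfy $\pi(X)\le\gamma c(X)+W\le1+\eta$. Lemma 1(a) gives $\Gamma\le(1+\eta)\phi$, and Lemma 1(b) gives $\lambda\tilde F+\phi\le Cf(S)$.

2. **$F<1$.** By Lemmas 1(a) and 4, the sellers in $X\setminus\{v^*\}$ contribute at most $\phi\cdot(c(X\setminus\{v^*\})+\eta)$ to $\Gamma$. The seller $v^*$ contributes only if it is in $X$ and rejects $1-p(A)$. In that case it contributes at most $1\le\phi/2$, and
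$$c(X\setminus\{v^*\})\le1-c(v^*)<p(A)<1/2.$$
So again $\Gamma\le(1+\eta)\phi$. Furthermore,
$$\lambda\tilde F+\phi\le(\lambda+\beta)\tilde F+\kappa=C\Big[\Big(1-\frac\kappa C\Big)\tilde F+\frac\kappa C\Big].$$
The bracket is the expectation of $f(S)$ over the independent coin of Step 4.

Thus $\mathbb E[\lambda\tilde F+\phi]\le C\,\mathbb Ef(S)$ and $\mathbb E[\eta\phi]\le5C\cdot\mathrm{OPT}/k$. Taking expectations in (B.2) and using (B.1) proves the lemma. □

## Appendix C. Proof of Theorem 4

*Upper bound.* A seller who receives an offer in round $t$ has $\pi(u)<\gamma^{-(t-1)}$. For $t=1$ this follows from Lemma 1(a). For $t>1$ it holds because the seller was not appended in round $t-1$. So every seller who rejects ends with $\pi(u)<\gamma c(u)$.

Every seller outside $A\cup\{v^*\}$ that is still active at the end has $\pi(u)<\gamma^{-r}$. Therefore $\pi(O\setminus\{v^*\})\le\gamma+n\gamma^{-r}=2\gamma$. By (3), Lemma 1(a) and (2),
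$$\mathrm{OPT}\le F+1+2\gamma\Phi(F)\le(1+8\gamma)V.$$

*Lower bound.* Let $f(S)=|S|$, $B=1$ and $k=\lfloor n^{1/(r+1)}\rfloor$. We may assume $k\ge2$. Run the auction with all costs zero. Let $X_t$ be the set of sellers whose price after round $t$ is below $k^{-t}$, so that $X_0=\emptyset$.

If $|X_r|<2k^r$, there are at most $3k^r$ winners, while $\mathrm{OPT}=n\ge k^{r+1}$.

Otherwise, let $t\ge1$ be the first round with $|X_t|\ge2k^t$. Since $|X_{t-1}|<2k^{t-1}\le k^t$, we can choose $Y\subseteq X_t\setminus X_{t-1}$ with $|Y|=k^t$. Assign cost 0 to $X_{t-1}$, cost $k^{-t}$ to $Y$, and cost $k^{-(t-1)}$ to everyone else. All offers in the first $t-1$ rounds are still accepted. So the offers in round $t$ are unchanged, and all of $Y$ exits. There are then at most $|X_{t-1}|+k^{t-1}\le3k^{t-1}$ winners, while $\mathrm{OPT}\ge k^t$.

In both cases the ratio is at least $k/3$. □

## Appendix D. Proof of Theorem 5

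*Upper bound.* A seller who rejects ends with $\pi(u)<\gamma c(u)$. By Lemma 1(a), the rejecting members of $O$ have total final gain at most $\gamma\Phi(F)$.

Consider one round. Use the superscripts $-$ and $+$ for its start and end, and put $\Delta=F^+-F^-$. The first seller scanned is appended if its gain is positive. So every seller who accepts in this round has $g^-(u)\le\min\{1,\Delta\}$.

If such a seller is not appended, then $\pi^+(u)\le\pi^-(u)/\gamma$. By Lemma 1(a) and the bound $\Phi(F)\le2(\beta F+\alpha)$,
$$g^+(u)\le\frac{2g^-(u)}\gamma\cdot\frac{\beta F^++\alpha}{\beta F^-+\alpha}\le\frac{2g^-(u)}\gamma(1+\Delta)\le\frac{4\Delta}\gamma.$$
A batch has at most $\gamma^2$ sellers. Summing over the rounds, the sellers who accept but are not appended have total final gain at most $4\gamma F$. By (3) and (2),
$$\mathrm{OPT}\le F+1+\gamma\Phi(F)+4\gamma F\le(1+20\gamma)V.$$

*Lower bound.* Let $f(S)=|S|$, $B=1$ and $k=\lfloor\sqrt{n/(2r+2)}\rfloor$. We may assume $k\ge1$. Run the auction with all costs equal to 1. Group the sellers by the round of their offer. Those who receive no offer form one more group and have price 1.

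Some group has at least $2k^2$ sellers. Changing costs within this group does not change the prices its members receive, because none of them is contacted in an earlier round. One of the following two cases must occur.

1. At least $k^2$ members have prices of at least $1/k$. Give these members cost 0. Every active seller then ends with a price of at least $1/k$. So there are at most $k$ winners, while $\mathrm{OPT}\ge k^2$.

2. At least $k$ members have prices below $1/k$. Give $k$ of them cost $1/k$. They all exit, and every other seller has cost 1. So there is at most one winner, while $\mathrm{OPT}\ge k$.

In both cases the ratio is at least $k$. □
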